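\documentclass[a4paper,11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cy}{\mathcal{C}}
\newcommand{\Lo}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The critical Wasserstein exponent for uniqueness of\\ one-dimensional McKean-Vlasov equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study one-dimensional McKean-Vlasov stochastic differential equations whose drift is bounded, measurable, and Lipschitz in the law for the Wasserstein metric $W_p$. The diffusion coefficient $\sigma(t,x)$ is measurable, does not depend on the law, and satisfies $0<\lambda\le\sigma\le K\lambda$ with $K>1$. We show that all such equations are well posed in law if and only if $p\le (K+1)/(K-1)$. For $W_2$, the critical ratio is therefore $K=3$. Above the threshold we construct an equation which has two strong solutions with different laws, although its drift does not depend on the state and its diffusion coefficient is smooth (with unbounded derivatives). Up to and including the threshold, uniqueness follows from a stability estimate with a logarithmic loss. As a consequence, every finite $p$ is allowed when $\sigma$ is also uniformly continuous in $x$, uniformly in $t$.
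\end{abstract}

\section{Introduction}

This paper deals with scalar McKean-Vlasov stochastic differential equations (MVSDEs) of the form
\[
dX_t=b(t,X_t,\mathbb P_{X_t})\,dt+\sigma(t,X_t)\,dB_t ,
\]
where $B$ is a Brownian motion and the law $\mathbb P_{X_t}$ enters through the drift only. When both coefficients are Lipschitz in the state, the drift may be taken Lipschitz in the law for any Wasserstein metric $W_p$, and the usual choice is $W_2$; see \cite{Sn,CD}. The assumption becomes weaker as $p$ increases. Bahlali, Mezerdi and Mezerdi \cite{BMM} use $W_2$ for their stability results. In their Theorem 3.3 they prove pathwise uniqueness when $\sigma$ only satisfies the Yamada-Watanabe condition and $b$ an Osgood condition in the state, but there they need $W_1$. This raises the question of how far the exponent can be increased when $\sigma$ is not Lipschitz.

For non-degenerate noise, the known results are of three kinds. Girsanov's theorem handles drifts which are Lipschitz in total variation \cite{Jo,La,MV}, and transport inequalities bring $W_1$ within its reach \cite{La}. H\"older continuous diffusion coefficients are treated in \cite{CF}, under assumptions on linear functional derivatives in the measure variable. Finally, Huang and Wang \cite[Theorem 1.1]{HW} allow every $W_p$, in any dimension, provided that $\sigma$ is uniformly continuous and has a suitably integrable weak gradient. On the negative side, Scheutzow \cite{Sc} found non-uniqueness for equations without noise. Recently Bergerhausen, Nikolaev and Pr\"omel \cite{BNP} found it for a H\"older diffusion coefficient which is degenerate and depends on the law.

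Our aim is to find the exact range of $p$ for bounded drifts and for measurable $\sigma$ with $0<\lambda\le\sigma\le K\lambda$. The answer is
\[
(p-1)(K-1)\le2 .
\]
Whenever this inequality fails, we construct an equation with two strong solutions of different laws (Theorem \ref{thm:ex}). In this example $\sigma$ is $C^\infty$, with unbounded derivatives, and $b$ does not depend on $x$. Thus, for every $p>1$, a uniformly elliptic noise which is independent of the law can fail to give uniqueness for a bounded $W_p$-Lipschitz drift. Whenever the inequality holds, equality included, we prove weak existence and uniqueness in law (Theorem \ref{thm:un}). Only the oscillation of $\sigma$ at small distances matters. Consequently, under uniform ellipticity, \cite[Theorem 3.3]{BMM} extends to every finite $p$, and for scalar equations with bounded $W_p$-Lipschitz drift the Sobolev assumption of \cite{HW} is not needed for well-posedness in law (Corollary \ref{cor}). We do not treat higher dimensions or diffusion coefficients depending on the law.

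The threshold comes from the regions where the density of $X_t$ is very small. Transporting a little mass across such a region is costly for $W_p$ when $p>1$. To analyze these regions we use two tools from the theory of equations with measurable coefficients, and we claim no novelty for the tools themselves. The first is iterated lamination, as in \cite{AFS}. An iteration of this kind on space-time rectangles is used by Dong and Li \cite{DL} to disprove Sobolev estimates for one-dimensional parabolic equations. The second is an estimate of the type introduced by Lin \cite{Li}. We prove the version we need with the parabolic contact map of Krylov and Tso \cite{Ts} and an integration over all openings of the touching functions. The latter device is the one by which Nascimento and Teixeira \cite{NT} obtained the sharp exponent for elliptic equations in the plane. To our knowledge, the counterexample, the stability estimate of Theorem \ref{thm:st} and the resulting threshold for MVSDEs are new.

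\section{Formulation of the problem and preliminary results}

\subsection{Assumptions}

Let $1\le p<\infty$, and let $\mathcal P_p(\R)$ be the set of probability measures with a finite moment of order $p$. We consider, on $[0,T]$,
\begin{equation}\label{MV}
dX_t=b(t,X_t,\mathbb P_{X_t})\,dt+\sigma(t,X_t)\,dB_t,\qquad \mathbb P_{X_0}=\mu_0\in\mathcal P_p(\R),
\end{equation}
under the following assumptions.

\medskip\noindent$\mathbf{(H_1)}$ $\sigma:[0,T]\times\R\to\R$ is Borel and $0<\lambda\le\sigma\le\Lambda<\infty$.

\medskip\noindent$\mathbf{(H_2)}$ There are $K>1$ and $r_0>0$ such that $\sigma(t,x)\le K\sigma(t,y)$ for all $t$ and all $|x-y|\le r_0$.

\medskip\noindent$\mathbf{(H_3)}$ $b:[0,T]\times\R\times\mathcal P_p(\R)\to\R$ is Borel, $|b|\le N$, and
\[
|b(t,x,\mu)-b(t,x,\nu)|\le L\,W_p(\mu,\nu).
\]
If $\Lambda\le K\lambda$, then $\mathbf{(H_2)}$ follows from $\mathbf{(H_1)}$. We put
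\[
p_K=\frac{K+1}{K-1},\qquad \eps=1-\frac1{p_K}=\frac2{K+1}\in(0,1),\qquad a=\frac{\sigma^2}2 .
\]

\subsection{Wasserstein metric}

For probability measures $\mu,\nu$ on $\R$, let $W_p(\mu,\nu)\in[0,\infty]$ be the infimum of $\|Y-Z\|_{L^p}$ over all couplings $(Y,Z)$ of $\mu$ and $\nu$. It is nondecreasing in $p$. On the line the monotone coupling is optimal, so that
\begin{equation}\label{quant}
W_p(\mu,\nu)^p=\int_0^1|Q_\mu(u)-Q_\nu(u)|^p\,du ,
\end{equation}
where $Q_\mu$ and $Q_\nu$ are the quantile functions.

\subsection{The linear equation}

For a Borel function $\beta$ with $|\beta|\le N$, consider
\begin{equation}\label{lin}
dX_t=\beta(t,X_t)\,dt+\sigma(t,X_t)\,dB_t
\end{equation}
and the backward operators
\[
\Lo=\partial_t+a\,\partial_x^2+\beta\,\partial_x,\qquad \mathcal D=\partial_t+\partial_x(a\,\partial_x)+\beta\,\partial_x .
\]
We write $\Cy_r(t,x)=[t-r^2,t+r^2]\times[x-r,x+r]$ and $\Cy_r=\Cy_r(0,0)$. The Lebesgue measure of a set $S$ is $|S|$. We use four classical facts, valid under $\mathbf{(H_1)}$. The last three will only be applied to smooth coefficients, and their constants depend on the coefficients only through $\lambda,\Lambda,N$.

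\begin{itemize}
\item[(F1)] For each initial law, \eqref{lin} has a weak solution, unique in law. If the coefficients converge almost everywhere, with common bounds $\lambda,\Lambda,N$, then the laws converge weakly. See \cite[Exercise 7.3.3]{SV} and \cite[Chapter 2]{Kr}.

\item[(F2)] (Harnack inequality \cite{KS,AS}.) Let $f\ge0$ solve $\Lo f=0$ or $\mathcal Df=0$ in an open rectangle. Then $f(t',x')\le Cf(t,x)$ for points of the rectangle with $t<t'$. Here $C$ depends on the size of the rectangle and on lower bounds for $t'-t$ and for the distances of the two points to the boundary.

\item[(F3)] (Gradient estimate in one space dimension \cite{Ku}.) There is $\alpha>0$ such that
\[
\|f\|_{C^\alpha(\Cy_1)}+\|f_x\|_{C^\alpha(\Cy_1)}\le C\sup_{\Cy_2}\,(|f|+|\Lo f|).
\]

\item[(F4)] (Aronson's bounds \cite{Ar}.) For $0<t-s\le1$, the fundamental solution of $\mathcal D$ is bounded above and below by functions of the form $c_1(t-s)^{-1/2}\exp(-c_2|x-y|^2/(t-s))$, with $c_1,c_2>0$.
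\end{itemize}

Suppose that the coefficients are smooth with bounded derivatives. For $s<t$ we then set
\[
F(s,x;t,y)=P_{s,x}(X_t>y),\qquad v=-\partial_yF,\qquad \Gamma=\partial_xF .
\]
The function $v>0$ is the transition density, and $\Gamma\ge0$ by the comparison theorem. In the variables $(s,x)$ we have $\Lo F=0$. If $\beta=0$, differentiating this equation shows that $\Gamma$ is the fundamental solution of $\mathcal D$.

\section{Non-uniqueness of solutions}

In this section we fix $K>1$ and $p>p_K$. We first prescribe the density of a driftless diffusion, and then read off its coefficient. Call a smooth function $U(t,x)$ \emph{admissible} if
\[
0<U_{xx}\le U_t\le K^2U_{xx}.
\]
In that case $a=U_t/U_{xx}$ takes values in $[1,K^2]$, and $U_{xx}$ solves the Fokker-Planck equation $\partial_tU_{xx}=(aU_{xx})_{xx}$. The basic example is $h(t,x)=Kt+x^2/2$.

\subsection{Regions of small density}

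\begin{lemma}\label{lem:block}
There are $\gamma\in(0,1)$, $\varrho>1$, $T_0\ge1$ and an integer $J\ge2$ such that the following holds for every $n\ge1$. There is a smooth function $f_n$, compactly supported in the interior of $R=[0,T_0]\times[0,1]$, for which $h+f_n$ is admissible. In the partition of $R$ into cells of size $T_0J^{-2n}\times J^{-n}$, there is a family of cells, called good, on which $(h+f_n)_{xx}=\gamma^n$. The total length $\pi_n(t)$ of their sections at time $t$ satisfies
\begin{equation}\label{gain}
\gamma^{n(1/p-1)}\,\frac1{T_0}\int_0^{T_0}\pi_n(t)^{1/p}\,dt=\varrho^n .
\end{equation}
\end{lemma}

\begin{proof}
For $1/K<\gamma<1$ let
\[
\bar\alpha_1=\frac{K-1}{K-\gamma},\qquad\bar\alpha_2=\frac{\gamma K-1}{\gamma(K-1)} .
\]
These numbers lie in $(0,1)$ and satisfy
\begin{equation}\label{means}
\bar\alpha_1\gamma+(1-\bar\alpha_1)K=1,\qquad \bar\alpha_2\gamma K+(1-\bar\alpha_2)\gamma K^2=K .
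\end{equation}
As $\gamma\uparrow1$ we have $\log(\bar\alpha_1\bar\alpha_2)=\frac2{K-1}\log\gamma+O((1-\gamma)^2)$. Since $p-1>2/(K-1)$, we can fix $\gamma$ with $\bar\alpha_1\bar\alpha_2\gamma^{1-p}>1$. We then fix positive numbers $\alpha_1<\bar\alpha_1$, $\alpha_2<\bar\alpha_2$ and $\alpha_3<1$ with
\begin{equation}\label{alphas}
\gamma^{1/p-1}\alpha_3(\alpha_1\alpha_2)^{1/p}>1 .
\end{equation}

\emph{Step 1: a perturbation in space.} By \eqref{means} there is a smooth function $e:[0,1]\to[\gamma,K)$ of mean $1$ which is symmetric about $1/2$, equals $1$ near the endpoints, and equals $\gamma$ on an interval of length greater than $\alpha_1$. The moments of order $0$ and $1$ of $e-1$ vanish. Hence $e-1=g_1''$ for some $g_1\in C_c^\infty(0,1)$. Take $\chi\in C_c^\infty(0,1)$ with values in $[0,1]$, equal to $1$ on an interval of length greater than $\alpha_3$, and put
\[
U^1=h+\chi(t/T_0)\,g_1(x).
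\]
Then $\gamma\le U^1_{xx}\le\max e$ and $U^1_t=K+O(1/T_0)$. Since $\max e<K<K^2\gamma$, the function $U^1$ is admissible for a large $T_0$, which we now fix. We have $(U^1_t,U^1_{xx})=(K,\gamma)$ on an open rectangle $R'$ which contains a closed rectangle $R''$ of size $\alpha_3T_0\times\alpha_1$.

\emph{Step 2: a perturbation in time.} By \eqref{means} there is a smooth $1$-periodic function $g_2$ such that $\gamma K\le K+g_2'<\gamma K^2$, with $K+g_2'=\gamma K$ on $[0,\alpha_2]$. Take $\zeta\in C_c^\infty(R')$ with values in $[0,1]$, equal to $1$ on $R''$, and put
\[
U^2=U^1+j^{-1}\zeta(t,x)\,g_2(jt+x/\alpha_1).
\]
In $R'$ we have $U^2_t=K+\zeta g_2'+O(1/j)$ and $U^2_{xx}=\gamma+O(1/j)$. The values of $K+\zeta g_2'$ lie in a fixed compact subset of $(\gamma,\gamma K^2)$. So $U^2$ is admissible for a large $j$, which we fix. Set $f_1=U^2-h$.

Let $\Sigma$ be the set of $(t,x)\in R''$ with $jt+x/\alpha_1\in[0,\alpha_2]+\mathbb Z$. As $g_2$ is affine on $[0,\alpha_2]$, we have exactly
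\begin{equation}\label{good}
(U^2_t,U^2_{xx})=\gamma\,(K,1)\quad\text{on }\Sigma .
\end{equation}
The set $\Sigma$ is a finite union of polygons. Its section has length $\alpha_1\alpha_2$ at every time of an interval of length $\alpha_3T_0$. Call a cell of size $T_0J^{-2}\times J^{-1}$ good if it is contained in $\Sigma$. As $J\to\infty$, the good cells exhaust $\Sigma$ in measure. By \eqref{alphas}, the number $\varrho$ defined by \eqref{gain} with $n=1$ exceeds $1$ for large $J$.

\emph{Step 3: iteration.} In each good cell of generation $n$, with lower left corner $(t',x')$, add
\[
\gamma^nJ^{-2n}f_1\big(J^{2n}(t-t'),J^n(x-x')\big)
\]
to $f_n$. This defines $f_{n+1}$. The rescaled copies of the good cells of generation $1$ are the good cells of generation $n+1$. By \eqref{good} and induction, in each modified cell the pair $((h+f_{n+1})_t,(h+f_{n+1})_{xx})$ equals $\gamma^n(U^2_t,U^2_{xx})$, evaluated at the rescaled point. Thus $h+f_{n+1}$ is admissible, and the pair equals $\gamma^{n+1}(K,1)$ on the new good cells.

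Finally, $\pi_1(t)$ depends only on the first digit of $t/T_0$ in base $J^2$, and $\pi_n(t)$ is the product of the values associated with the first $n$ digits. The integral in \eqref{gain} therefore factorizes.
\end{proof}

\subsection{An equation with two solutions}

\begin{theorem}\label{thm:ex}
Let $K>1$ and $p_K<p<\infty$. There is $\sigma\in C^\infty([0,1]\times\R)$, with $\sqrt2\le\sigma\le K\sqrt2$, which has the following property. Let $\nu_t$ be the law at time $t$ of the solution of $dY_t=\sigma(t,Y_t)dB_t$, $Y_0=0$. Then the equation
\begin{equation}\label{example}
dX_t=\big(1\wedge W_p(\mathbb P_{X_t},\nu_t)\big)\,dt+\sigma(t,X_t)\,dB_t,\qquad X_0=0,
\end{equation}
which satisfies $\mathbf{(H_1)}$--$\mathbf{(H_3)}$, has two strong solutions whose laws differ at every time $t\in(0,1]$.
\end{theorem}

\begin{proof}
The construction involves the integers $k\ge k_0$, where $k_0$ is large. The constants below do not depend on $k$ or $k_0$.

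\emph{Step 1: the coefficient.} Let $U^0(t,x)=E(x-\sqrt{2K}B_t)^+$. Then $U^0_{xx}=v^0$ is the centered Gaussian density of variance $2Kt$, and $U^0_t=Kv^0$. Put
\[
z_k=(1/k,k),\qquad v_k=v^0(z_k),\qquad r_k=e^{-k},\qquad s_k=r_k/\sqrt{T_0},
\]
\[
I_k=[1/k,1/k+r_k^2],\qquad R_k=I_k\times[k,k+s_k]\subset\Cy_{r_k}(z_k).
\]
For large $k$ we have $e^{-Ck^3}\le v_k\le1$. The time projections of the cylinders $\Cy_{2r_k}(z_k)$ lie in $(0,1)$, and consecutive ones are at distance at least $ck^{-2}$. On $\Cy_{2r_k}(z_k)$, each derivative of $v^0$ is bounded by $v_k$ times a power of $k$.

Let $P_k$ be the Taylor polynomial of $U^0$ at $z_k$ in the monomials $1,x,x^2,t$. It equals $v_kh$ plus an affine function of $x$. On $\Cy_{2r_k}(z_k)$, the difference $E_k=P_k-U^0$ satisfies
\[
r_k^{-2}|E_k|+r_k^{-1}|\partial_xE_k|+|\partial_x^2E_k|+|\partial_tE_k|\le k^Cr_kv_k .
\]
Let $\chi_k$ be the parabolic rescaling of a fixed cutoff, equal to $1$ on $\Cy_{r_k}(z_k)$ and supported in $\Cy_{2r_k}(z_k)$. On the larger cylinder, the derivatives $\partial_t$ and $\partial_x^2$ of $U^0+\chi_kE_k$ are $v_k(K+o(1))$ and $v_k(1+o(1))$. So this function is admissible for large $k$, and it equals $P_k$ on $R_k$. Set $n_k=k^5$ and
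\[
U=U^0+\sum_{k\ge k_0}\Big[\chi_kE_k+v_ks_k^2\,f_{n_k}\Big(\frac{t-1/k}{s_k^2},\frac{x-k}{s_k}\Big)\Big].
\]
By Lemma \ref{lem:block}, $U$ is admissible on $(0,1]\times\R$. Let $a=U_t/U_{xx}$ for $t>0$, let $a(0,\cdot)=K$, and put $\sigma=\sqrt{2a}$. Outside the cylinders $a=K$, and a bounded set meets only finitely many of them. Hence $\sigma\in C^\infty([0,1]\times\R)$. Moreover, all derivatives of $\sigma$ are bounded on $[s,1]\times\R$ for each $s>0$.

For Borel $m:[0,1]\to[0,1]$, let $X^m$ be the unique strong solution of
\[
dX^m_t=m(t)\,dt+\sigma(t,X^m_t)\,dB_t,\qquad X^m_0=0 .
\]
By the comparison theorem, $m\le m'$ implies $X^m\le X^{m'}$. The process $X^0$ has marginals $\nu_t$, and so it solves \eqref{example}.

We claim that $\nu_t$ has density $U_{xx}(t,\cdot)$. Let $\varphi\in C_c^\infty(\R)$, and let $u$ be the bounded solution of $u_s+au_{xx}=0$ on $(0,t]\times\R$ with $u(t,\cdot)=\varphi$. The maximum principle for $u_x$ gives $|u_x|\le\|\varphi'\|_\infty$. Both $Eu(s,X^0_s)$ and $\int uU_{xx}(s,x)\,dx$ are constant in $s$. When $s$ lies outside the time projections of the cylinders, $U_{xx}(s,\cdot)=v^0(s,\cdot)$, so the two quantities differ by at most $C\|\varphi'\|_\infty\sqrt s$. Letting $s\to0$ along such times proves the claim.

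\emph{Step 2: a drift acting during $I_{k+1}$ pushes mass across $R_k$.} Let
\[
G(t,y)=P(X^m_t>y)-P(X^0_t>y),
\]
and let $F,\Gamma$ be associated with the driftless equation. Apply It\^o's formula to $F(s,X^m_s;t,y)$ from a time $s'>0$ up to $t$. Since $X^m_{s'}\ge X^0_{s'}$ and $F$ increases in $x$, we get
\[
G(t,y)\ge\int_{s'}^tm(s)\,E\,\Gamma(s,X^m_s;t,y)\,ds .
\]
If $(t,y)\in R_k$ and $s\in I_{k+1}$, then $ck^{-2}\le t-s\le1$, and $|y-X^m_s|\le Ck$ with probability at least $1/2$. By (F4),
\begin{equation}\label{push}
G\ge e^{-C_0k^4}\int_{I_{k+1}}m(s)\,ds\quad\text{on }R_k .
\end{equation}
We enlarge $C_0$ so that $e^{-C_0k^4}\le v_ks_k/2$.

\emph{Step 3: amplification.} Define
\[
\mathcal Tm(t)=1\wedge W_p(\mathbb P_{X^m_t},\nu_t),\qquad\delta_k=(\gamma/J)^{n_k}.
\]
We show that, if $k_0$ is large, then for every $k\ge k_0$
\begin{equation}\label{ampl}
\int_{I_{k+1}}m\ge\delta_{k+1}\quad\Longrightarrow\quad\int_{I_k}\mathcal Tm\ge\delta_k .
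\end{equation}
Write $n=n_k$ and $\delta=e^{-C_0k^4}\delta_{k+1}$, so that $G\ge\delta$ on $R_k$ by \eqref{push}. The section at time $t$ of a rescaled good cell in $R_k$ is an interval of length $w=s_kJ^{-n}$. On it, $\nu_t$ has the constant density $d=v_k\gamma^n$. Our choice of $C_0$ gives $\delta\le dw/2$. If $x$ belongs to the left half of this interval, then $x+\delta/d$ belongs to the interval, and
\[
P(X^m_t\le x+\delta/d)\le P(X^0_t\le x+\delta/d)-\delta=P(X^0_t\le x).
\]
Both laws have positive densities. So the monotone map from $\nu_t$ to $\mathbb P_{X^m_t}$ moves $x$ by at least $\delta/d$. Summing over the good cells, we find
\[
W_p(\mathbb P_{X^m_t},\nu_t)\ge\frac\delta d\Big(\frac{d\,s_k}2\,\pi_n\Big(\frac{t-1/k}{s_k^2}\Big)\Big)^{1/p}\quad\text{for a.e. }t\in I_k .
\]
The right side is at most $1$, so it is also a lower bound for $\mathcal Tm(t)$. By \eqref{gain},
\[
\int_{I_k}\mathcal Tm\ge\delta\,r_k^2\,(s_k/2)^{1/p}\,v_k^{1/p-1}\varrho^{n}\ge e^{-Ck^4}\varrho^{k^5}\delta_k ,
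\]
where we used $\delta_{k+1}\ge e^{-Ck^4}\delta_k$. Since $\varrho>1$, this proves \eqref{ampl}.

\emph{Step 4: the second solution.} If $m\le m'$, the quantile functions of $X^0_t$, $X^m_t$ and $X^{m'}_t$ are in increasing order. By \eqref{quant}, $\mathcal Tm\le\mathcal Tm'$. Hence the sequence $m_0=1$, $m_{j+1}=\mathcal Tm_j$ decreases to a Borel function $m$. We have $\int_{I_k}m_0=e^{-2k}\ge\delta_k$ for all $k\ge k_0$. By \eqref{ampl}, the same lower bounds hold for every $m_j$, and therefore for $m$.

The variables $X^{m_j}_t-X^m_t$ are nonnegative and bounded in $L^{2p}$, and their means $\int_0^t(m_j-m)$ tend to $0$. So they tend to $0$ in $L^p$, which gives $\mathcal Tm=m$. Thus $X^m$ solves \eqref{example}. For every $t>0$ we have $EX^m_t=\int_0^tm>0=EX^0_t$.
\end{proof}

\section{Stability with respect to the drift}

In this section we assume $\mathbf{(H_1)}$ and $\mathbf{(H_2)}$, and we estimate the effect of a change of drift on the marginals of \eqref{lin}. Constants depend only on $\lambda,\Lambda,K,r_0,N,T$, unless an index shows otherwise.

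In the first two subsections, $a$ and $\beta$ are defined on $\R^2$ and are smooth with bounded derivatives. The substitution $(t,x)\mapsto(t_0+r^2t,x_0+rx)$ replaces $N$ by $rN$ and $r_0$ by $r_0/r$. For $r\le1$ it therefore preserves the assumptions.

\subsection{A lower bound for occupation times}

The value of $\eps$ is determined by the next lemma.

\begin{lemma}\label{lem:contact}
There is $\beta_0>0$ with the following property. Suppose that $|\beta|\le\beta_0$ and that $a(t,x)\le K^2a(t,y)$ for $|x|,|y|\le3$. If $z$ is smooth and compactly supported in the interior of $\Cy_3$, and $\Lo z\le\delta$ for some $\delta>0$, then
\[
|\{\Lo z\le-1/2\}|\le C\delta^\eps .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: change of variables.} We remove the drift by Zvonkin's method \cite{Zv}. Let $\psi(t,x)=E_{t,x}X_{20}$ for $t\le20$. Then $\Lo\psi=0$ and $\Lo(\psi-x)=-\beta$, and $|\psi-x|\le40\beta_0$ for $|t|\le20$. By (F3), the functions $\psi-x$ and $\psi_x-1$ have $C^\alpha$ norm at most $C\beta_0$ on $[-9,9]\times\R$. Put $a_0(t)=\min_{|x|\le3}a(t,x)$. For small $\beta_0$, we may take $\int_{-9}^ta_0$ and $\psi(t,x)$ as new time and space variables. We call them $(t,y)$.

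The strip becomes $[0,t_*]\times\R$, and $\Cy_3$ becomes a compact set $D$. Areas change by bounded factors. The operator $a_0^{-1}\Lo$ becomes
\[
\Lo'=\partial_t+\tilde a\,\omega\,\partial_y^2,\qquad \tilde a=a/a_0,\quad\omega=\psi_x^2 .
\]
Here $1\le\tilde a\le K^2$ on $D$, and $\|\omega-1\|_{C^{\alpha'}}\le C\beta_0$ on the strip, for some fixed $\alpha'>0$.

Let $h=Kt+y^2/2+h_1$, where $h_1$ is the bounded solution of
\[
\partial_th_1-K\omega\,\partial_y^2h_1=K(\omega-1),\qquad h_1(0,\cdot)=0 .
\]
Then $h_t=K\omega h_{yy}$. By the Schauder estimates, $h_{yy}$ and $\omega$ lie in $[1/2,2]$ if $\beta_0$ is small. Since the original coefficients are smooth, $z,z_y,h,h_y$ are of class $C^1$. The measure $d\rho=h_th_{yy}\,dt\,dy$ is comparable to Lebesgue measure.

We have $\Lo'h\ge1/2$ on $D$. So $\bar z=z-\delta'h$ satisfies $\Lo'\bar z\le0$ on $D$, for a suitable $\delta'=C\delta$. Set
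\[
\xi=\bar z_t/h_t,\qquad\eta=\bar z_{yy}/h_{yy},\qquad\theta=\max(-\xi,-\eta).
\]
Since $\Lo'\bar z=\omega h_{yy}(K\xi+\tilde a\eta)$, we have $K\xi+\tilde a\eta\le0$ on $D$, and thus $\theta\ge0$. If $\eta=-\theta$, then $\xi\le\tilde a\theta/K\le K\theta$. If $\xi=-\theta$, then $\eta\le K\theta/\tilde a\le K\theta$. In both cases
\begin{equation}\label{jac}
0\le(M+\xi)(M+\eta)\le(M-\theta)(M+K\theta)\qquad\text{for }M\ge\theta .
\end{equation}
Let $S\subset D$ be the image of $\{\Lo z\le-1/2\}$. On $S$ we have $K\xi+\tilde a\eta\le-c$, and hence $\theta\ge M_1$ for a constant $M_1>0$.

\emph{Step 2: contact points.} For a function $w$, let $\Phi_w=(w_y,\,w-yw_y)$. This map sends $(t,y)$ to the slope and intercept of the tangent to $w(t,\cdot)$ at $y$. Its Jacobian has absolute value $|w_tw_{yy}|$.

Fix $M>\delta'$, and put $g=(M-\delta')h$ and $w=z+g=\bar z+Mh$. The function $g$ is strictly convex in $y$ and strictly increasing in $t$, so $\Phi_g$ is injective. Let $\ell$ be the tangent to $g(t_1,\cdot)$ at $y_1$, where $(t_1,y_1)\in D$ and $0<t_1<t_*$. Since $w=g$ at times $0$ and $t_*$, the continuous function
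\[
t\mapsto\min_y\,(w(t,y)-\ell(y))
\]
is negative at $0$ and positive at $t_*$. Let $t_2$ be its last zero, and let $y_2$ be a corresponding minimizer. At $(t_2,y_2)$ we have $w_t\ge0$, $w_{yy}\ge0$ and $\Phi_w(t_2,y_2)=\Phi_g(t_1,y_1)$. This point lies in $D$, because $\Phi_w=\Phi_g$ outside $D$ and $\Phi_g$ is injective. The two inequalities say that $\theta(t_2,y_2)\le M$.

Thus $\Phi_w(D\cap\{\theta\le M\})$ contains $\Phi_g(D)$, up to a null set. The area formula and \eqref{jac} give
\begin{equation}\label{area}
\int_D(M-\theta)_+(M+K\theta)\,d\rho\ge(M-\delta')_+^2\,\rho(D).
\end{equation}
This inequality is trivially true for $0<M\le\delta'$ as well.

\emph{Step 3: integration in $M$.} Since $2-\eps=K\eps$,
\[
\frac d{dM}\big[M^{\eps-2}(M-\theta)_+^2\big]=\eps M^{\eps-3}(M-\theta)_+(M+K\theta).
\]
Multiply \eqref{area} by $\eps M^{\eps-3}$ and integrate over $(0,M_1)$. The left side becomes
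\[
M_1^\eps\int_D(1-\theta/M_1)_+^2\,d\rho\le M_1^\eps\,\rho(D\setminus S).
\]
The right side is at least
\[
\rho(D)\Big(M_1^\eps-\int_0^\infty\eps M^{\eps-1}\min(1,2\delta'/M)\,dM\Big)\ge\rho(D)(M_1^\eps-C\delta^\eps).
\]
Therefore $\rho(S)\le C\delta^\eps$.
\end{proof}

\begin{lemma}\label{lem:occ}
There are $r_1,\kappa,c>0$ such that, for $r\le r_1$, every Borel set $S\subset\Cy_r(t_0,y_0)$ and every $s\in[t_0-1,t_0-36r^2]$,
\[
E_{s,y_0}\int_s^\infty\mathbf 1_S(t,X_t)\,dt\ge c\,r^\kappa|S|^{1/\eps}.
\]
\end{lemma}

\begin{proof}
By inner regularity, we may assume that $S$ is a compact subset of the interior of the cylinder, of positive measure. Let $\varphi$ be smooth and supported in the cylinder, with $\mathbf 1_S\le\varphi\le1$. It suffices to bound $u(s,x)=E_{s,x}\int_s^\infty\varphi(t,X_t)\,dt$ from below and then let $\varphi\downarrow\mathbf 1_S$.

Put $\tilde u(t,x)=r^{-2}u(t_0+r^2t,y_0+rx)$. For the rescaled operator, $\Lo\tilde u=-\tilde\varphi$, where $\tilde\varphi$ is supported in $\Cy_1$. If $r_1$ is small, this operator satisfies the assumptions of Lemma \ref{lem:contact}. Let $\delta=\tilde u(-16,0)>0$. We have $\tilde u=0$ for $t\ge1$. Every other point of $\Cy_{7/2}\setminus\Cy_{3/2}$ can be reached from $(-16,0)$ by a bounded number of applications of (F2), in rectangles which avoid $\Cy_1$. So $\tilde u\le C\delta$ on $\Cy_{7/2}\setminus\Cy_{3/2}$. By (F3), $|\tilde u_x|\le C\delta$ on $\Cy_3\setminus\Cy_2$.

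Let $\chi$ be a cutoff equal to $1$ on $\Cy_2$ and supported in the interior of $\Cy_3$. Then $\Lo(\chi\tilde u)\le-\tilde\varphi+C\delta$. If $C\delta\le1/2$, Lemma \ref{lem:contact} gives $r^{-3}|S|\le C\delta^\eps$. Otherwise this bound is trivial. Hence
\[
u(t_0-16r^2,y_0)\ge c\,r^{2-3/\eps}|S|^{1/\eps}\ge c\,|S|^{1/\eps}.
\]
Finally, $\Lo u=0$ before time $t_0-r^2$. By (F2) and scaling, $u(t_0-\tau,y_0)\le Cu(t_0-\tau',y_0)$ whenever $16r^2\le\tau\le1$ and $2\tau\le\tau'\le4\tau$. At most $C\log(1/r)$ such steps lead to the time $s$, which costs a factor $r^\kappa$.
\end{proof}

\subsection{Comparison of the kernels $\Gamma$ and $v$}

We need a global version of Lemma \ref{lem:occ}, with Lebesgue measure replaced by $\Gamma\,dt\,dy$. Gaussian bounds are too crude for this, since their upper and lower constants differ. We compare both kernels with the tail probability $F$ instead. The next lemma allows this. Its proof is an iteration of the type used for backward Harnack inequalities \cite{FS}.

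\begin{lemma}\label{lem:flat}
Let $0\le f\le1$ solve $\Lo f=0$ or $\mathcal Df=0$ in $\Cy_{1/2}$. For each $n\ge1$,
\[
\sup_{\Cy_r}f\le C_n\big(f(0,0)+r^n\big),\qquad0<r\le1/2 .
\]
\end{lemma}

\begin{proof}
Let $A(r)=\sup_{\Cy_r}f$. Let $R\ge3$ and $4Rr\le1$, and consider the rectangle $[-r^2,2r^2]\times[-Rr,Rr]$. On its side $t=2r^2$, (F2) gives $f\le C_Rf(0,0)$. On its lateral sides, $f\le A(Rr)$.

The diffusion associated with the operator, started in $\Cy_r$, leaves the rectangle through a lateral side with probability at most $Ce^{-cR^2}$. For $\Lo$ this is the exponential martingale inequality. For $\mathcal D$ it follows from the upper bound in (F4) and the strong Markov property. Fix $R$ so large that $Ce^{-cR^2}\le R^{-n}$. Optional stopping gives
\[
A(r)\le C_Rf(0,0)+R^{-n}A(Rr).
\]
Now let $r\le1/2$ be arbitrary, and let $j\ge0$ be the least integer with $4R^{j+1}r>1$. After $j$ iterations,
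\[
A(r)\le2C_Rf(0,0)+R^{-nj}\le2C_Rf(0,0)+(4Rr)^n .\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:ker}
For every $(s,x)$, every $0<\tau\le1$ and every Borel set $S\subset(s,s+\tau]\times\R$,
\begin{equation}\label{ker}
\int_S\Gamma(s,x;t,y)\,dt\,dy\le C\tau^{1-\eps}\Big(\int_Sv(s,x;t,y)\,dt\,dy\Big)^{\eps}.
\end{equation}
\end{proposition}

\begin{proof}
We first take $(s,x)=(0,0)$, $\tau=1$ and $S\subset[1/2,1]\times[0,\infty)$. Write $H(t,y)=F(0,0;t,y)$ and $V=\int_Sv$. Fix an integer $n>(4+\kappa\eps)/(1-\eps)$, with $\kappa$ as in Lemma \ref{lem:occ}.

For $t\in[1/2,1]$, apply (F3) and Lemma \ref{lem:flat} to $F(\cdot,\cdot\,;t,y)$. This gives $\Gamma\le Cr^{-1}(H+r^n)$ for all $r\le1/2$. The choice $r=H^{1/n}/2$ yields
\begin{equation}\label{grad}
\Gamma(0,0;t,y)\le CH(t,y)^{1-1/n}.
\end{equation}

For $k\ge0$, let $S_k=S\cap\{2^{-k-1}<H\le2^{-k}\}$ and $r=c_0\,2^{-k/n}$, where $c_0$ is a small constant. The exponential martingale inequality shows that $y\le C\sqrt{k+1}$ on $S_k$. If $S_k$ is not empty, it is therefore covered by at most $C\sqrt{k+1}\,r^{-3}$ cylinders of radius $r$ centered in $S_k$. For one of the centers $(t_0,y_0)$, the set $S'=S_k\cap\Cy_r(t_0,y_0)$ satisfies
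\[
|S_k|\le C\sqrt{k+1}\,r^{-3}|S'| .
\]

Integrating the Fokker-Planck equation gives $H_t=(aH_y)_y-\beta H_y$. After time reversal, Lemma \ref{lem:flat} applies to $H$ around the point $(t_0-36r^2,y_0)$. With radius $6r$, it gives
\[
2^{-k-1}\le H(t_0,y_0)\le C\big(H(t_0-36r^2,y_0)+r^n\big).
\]
If $c_0$ is small, it follows that $H(t_0-36r^2,y_0)\ge c\,2^{-k}$. Since $X_0=0\le y_0$, the process visits $y_0$ by time $t_0-36r^2$ with probability at least $c\,2^{-k}$. The strong Markov property at the first visit and Lemma \ref{lem:occ} give
\[
V\ge c\,2^{-k}r^\kappa|S'|^{1/\eps}.
\]
Combining these bounds with \eqref{grad}, we obtain
\[
\int_{S_k}\Gamma\le C\,2^{-k(1-1/n)}|S_k|\le C\sqrt{k+1}\;2^{-k\left(1-\eps-(4+\kappa\eps)/n\right)}\,V^\eps .
\]
By the choice of $n$, the sum over $k$ is at most $CV^\eps$.

The reflection $X\mapsto-X$ gives the same bound for subsets of $[1/2,1]\times(-\infty,0]$. In the general case, apply this result, after translation and scaling, to the part of $S$ where $2^{-j-1}\tau<t-s\le2^{-j}\tau$. The integral of $\Gamma$ over that part is at most $C(2^{-j}\tau)^{1-\eps}(\int_Sv)^\eps$. Summation over $j\ge0$ proves \eqref{ker}.
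\end{proof}

\subsection{The stability estimate}

We now return to measurable coefficients.

\begin{theorem}\label{thm:st}
Assume $\mathbf{(H_1)}$ and $\mathbf{(H_2)}$, and let $q=p_K$. Let $\beta_1,\beta_2$ be Borel drifts bounded by $N$, with $|\beta_1(s,x)-\beta_2(s,x)|\le m(s)$ for a bounded Borel function $m$. Let $\mu^1_t,\mu^2_t$ be the marginals of the corresponding solutions of \eqref{lin}, with a common initial law. For $\tau\le T$ put
\[
I=\int_0^\tau(\tau-s)^{1/q}\,m(s)\,ds .
\]
Then
\begin{equation}\label{stab}
\int_0^\tau W_q(\mu^1_t,\mu^2_t)^q\,dt\le C\,I^q\log(e+1/I),
\end{equation}
where the right side is understood as $0$ when $I=0$.
\end{theorem}

\begin{proof}
By scaling we may take $T=1$. For $t\notin[0,1]$ set $\sigma=\lambda$ and $\beta_i=m=0$. Convolve $a,\beta_1,\beta_2$ with a nonnegative product mollifier, and $m$ with its time factor. All assumptions are preserved. By (F1), the lower semicontinuity of $W_q$ and Fatou's lemma, \eqref{stab} passes to the limit. So we may assume that the coefficients are smooth with bounded derivatives.

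Let $F,v,\Gamma$ correspond to $\beta_1$. Consider the diffusion with drift $\beta_2$ before time $s$ and $\beta_1$ afterwards. At a time $t>s$, its tail function and its density are
\[
H^s(t,y)=\int F(s,x;t,y)\,\mu^2_s(dx),\qquad v^s(t,y)=\int v(s,x;t,y)\,\mu^2_s(dx)>0 .
\]
By It\^o's formula,
\[
\partial_sH^s(t,y)=\int(\beta_2-\beta_1)(s,x)\,\Gamma(s,x;t,y)\,\mu^2_s(dx).
\]
The quantile $Q^s(t,u)$, defined by $H^s(t,Q^s(t,u))=1-u$, satisfies $\partial_sQ^s=(\partial_sH^s/v^s)(t,Q^s)$. It equals $Q_{\mu^1_t}(u)$ at $s=0$ and tends to $Q_{\mu^2_t}(u)$ as $s\uparrow t$. Therefore
\[
\Delta(t,u):=|Q_{\mu^1_t}(u)-Q_{\mu^2_t}(u)|\le\int_0^t|\partial_sQ^s(t,u)|\,ds .
\]
Let $A\subset(0,\tau)\times(0,1)$ be a Borel set, and let
\[
S^s=\{(t,y):s<t<\tau,\ (t,1-H^s(t,y))\in A\}.
\]
The substitution $u=1-H^s(t,y)$ shows that $\int_{S^s}v^s\le|A|$. The same substitution, Proposition \ref{prop:ker} and Jensen's inequality give
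\[
\int_{A\cap\{t>s\}}|\partial_sQ^s|\,dt\,du=\int_{S^s}|\partial_sH^s|\,dt\,dy\le C\,m(s)(\tau-s)^{1-\eps}|A|^\eps .
\]
Recall that $1-\eps=1/q$. Integrating in $s$, we get $\int_A\Delta\le CI|A|^\eps$. For $A=\{\Delta>M\}$ this becomes
\begin{equation}\label{weak}
|\{\Delta>M\}|\le C(I/M)^q .
\end{equation}

The coefficients are bounded, so each $\mu^i_t$ is at bounded $W_{2q}$ distance from the initial law. By \eqref{quant}, $\iint\Delta^{2q}\le C$. This proves \eqref{stab} when $I\ge1$, and \eqref{weak} proves it when $I=0$. For $0<I<1$, write
\[
\iint\Delta^q=q\int_0^\infty M^{q-1}|\{\Delta>M\}|\,dM .
\]
Bound the measure by $1$ for $M<I$, by \eqref{weak} for $I\le M\le1/I$, and by $CM^{-2q}$ for $M>1/I$. The three contributions are at most $I^q$, $CI^q\log(1/I)$ and $CI^q$.
\end{proof}

\section{Existence and uniqueness of solutions}

In this section we show that the exponent in Theorem \ref{thm:ex} cannot be lowered. The logarithm in \eqref{stab} is absorbed by an Osgood argument, so the critical exponent lies on the side of uniqueness.

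\begin{theorem}\label{thm:un}
Assume $\mathbf{(H_1)}$--$\mathbf{(H_3)}$ with $1\le p\le p_K$. For every $\mu_0\in\mathcal P_p(\R)$, equation \eqref{MV} has a weak solution, and it is unique in law.
\end{theorem}

\begin{proof}
\emph{Uniqueness.} Let $\mu^1_t,\mu^2_t$ be the marginals of two solutions, and let $q=p_K$. The solutions satisfy \eqref{lin} with $\beta_i(t,x)=b(t,x,\mu^i_t)$. The function $m(t)=L\,W_q(\mu^1_t,\mu^2_t)$ is finite and continuous, because the coefficients are bounded and the initial laws agree. Since $W_p\le W_q$, it dominates $|\beta_1-\beta_2|$. Put
\[
V(\tau)=\int_0^\tau(\tau-s)\,m(s)\,ds,\qquad D(\tau)=V'(\tau)=\int_0^\tau m(s)\,ds ,
\]
and consider a time $\tau$ with $V(\tau)>0$. We have $I\ge T^{1/q-1}V$, and H\"older's inequality gives $I^q\le VD^{q-1}$. By Theorem \ref{thm:st},
\begin{equation}\label{upper}
\int_0^\tau m^q\le C\,VD^{q-1}\log(e+1/V).
\end{equation}
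By Markov's inequality, the times $s$ with $\tau-s>2V/D$ contribute at most $D/2$ to $\int_0^\tau m$. H\"older's inequality on the remaining interval gives
\[
(D/2)^q\le(2V/D)^{q-1}\int_0^\tau m^q .
\]
Together with \eqref{upper}, this shows that
\[
V'\le C\,V\,\big(\log(e+1/V)\big)^{1/q}\qquad\text{wherever }V>0 .
\]
Since $V(0)=0$ and $\int_{0^+}u^{-1}(\log(e+1/u))^{-1/q}\,du=\infty$, Osgood's lemma gives $V\equiv0$. Hence $m=0$ and $\beta_1=\beta_2$. By (F1), the two solutions have the same law.

\emph{Existence.} Let $\mathcal K$ be the set of flows $(\mu_t)_{t\le T}$ which start at $\mu_0$ and satisfy $W_{2p}(\mu_s,\mu_t)\le C_1|t-s|^{1/2}$. This set is convex. The function $|x|^p$ is uniformly integrable over all marginals of its elements. By the Arzel\`a-Ascoli theorem, $\mathcal K$ is therefore compact for the distance $\sup_tW_p$. On $\mathcal K$, this distance defines the same topology as the supremum in time of the bounded Lipschitz norm.

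For $\mu\in\mathcal K$, let $\Psi(\mu)$ be the flow of marginals of \eqref{lin} with drift $b(t,x,\mu_t)$ and initial law $\mu_0$. By the Burkholder-Davis-Gundy inequality, $\Psi(\mathcal K)\subset\mathcal K$ if $C_1$ is large. Theorem \ref{thm:st} and the equicontinuity of $\mathcal K$ show that $\Psi$ is continuous. Schauder's theorem provides a fixed point, and hence a weak solution.
\end{proof}

\begin{corollary}\label{cor}
Assume $\mathbf{(H_1)}$, and suppose that $\sigma(t,\cdot)$ is uniformly continuous, uniformly in $t$. If $\mathbf{(H_3)}$ holds for some finite $p$, then \eqref{MV} has a weak solution, unique in law. Suppose in addition that
\[
|\sigma(t,x)-\sigma(t,y)|\le\rho_1(|x-y|),\qquad|b(t,x,\mu)-b(t,y,\mu)|\le\rho_2(|x-y|),
\]
where $\rho_1,\rho_2$ are strictly increasing and vanish at $0$, $\rho_2$ is concave, and
\[
\int_{0^+}\frac{du}{\rho_1(u)^2}=\int_{0^+}\frac{du}{\rho_2(u)}=\infty .
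\]
Then the solution is strong and pathwise unique.
\end{corollary}

\begin{proof}
Here $\mathbf{(H_2)}$ holds for every $K>1$, with $r_0$ depending on $K$. Since $p_K\to\infty$ as $K\downarrow1$, Theorem \ref{thm:un} applies. All solutions thus have the same marginals $\mu_t$, and they solve \eqref{lin} with the same drift $b(t,x,\mu_t)$. Under the additional assumptions, the Yamada-Watanabe theorem \cite[Chapter IV, Theorem 3.2]{IW} gives pathwise uniqueness, and hence a strong solution, for this equation.
\end{proof}

\begin{remark}
Fix $K>1$ and $1\le p<\infty$. By Theorems \ref{thm:ex} and \ref{thm:un}, uniqueness in law holds for all equations satisfying $\mathbf{(H_1)}$ and $\mathbf{(H_3)}$ with $\Lambda\le K\lambda$ if and only if $(p-1)(K-1)\le2$. For $W_2$ the condition reads $K\le3$. The exponent $p=1$, used in \cite[Theorem 3.3]{BMM}, is the only one that works for all ellipticity ratios.
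\end{remark}

\end{document}
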